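# From accumulation to acceleration: sharp rates for decentralized accumulated Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

AccumAdam is a decentralized version of Adam that updates the model at every step but refreshes its moment buffers only once every $s$ steps. It was proposed as a remedy for noisy local batches, it outperformed All-Reduce Adam in experiments, and its analysis was left open. We show that the stale buffer accelerates. On smooth, strongly convex problems with condition number $\kappa$, the best worst-case time constant over all constant hyperparameters is $\Theta(\kappa)$ for $s=1$, which is Adam. It is $\Theta(\kappa^{3/5})$ for $s=2$, and $\Theta(\sqrt{s\kappa})$ for $3\le s\le\kappa/16$. Accumulating three gradients therefore gives Nesterov's optimal rate, and accumulating two does not. We also prove that the acceleration survives gradient noise, unsynchronized preconditioners and time-varying topologies. On a fixed topology and with a large stabilizing constant, it holds together with linear speedup in the number of workers.

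## 1 Introduction

Decentralized training replaces the All-Reduce of gradients by gossip on model parameters, which can run in the background. This shortens each iteration. The saving is useful only if the optimizer makes as much progress per iteration as its All-Reduce counterpart.

Wang, Zhang, Wu and Johansson [1] studied this question with the global batch size and the iteration budget held fixed. They proposed a decentralized Adam (DAdam) and an accumulated variant (AccumAdam), whose buffers receive the average of $s$ consecutive gradients. AccumAdam did more than close the gap to All-Reduce Adam. On ImageNet, for example, it reached a lower training loss and a top-1 accuracy of 76.54% against 76.01%.

This leaves three questions. (1) Does AccumAdam converge, in particular on the time-varying topologies used in practice? Both points are listed as open in [1]. (2) How can it beat All-Reduce? Variance reduction is an incomplete explanation: with the choice $s=N/4$ for $N$ workers, an accumulated local batch is still only a quarter of the global batch. (3) How large should $s$ be?

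We answer these questions for smooth, strongly convex objectives.

1. We determine the optimal worst-case rate of AccumAdam as a function of $s$, up to universal constants. The exponent of $\kappa$ is $1$, $3/5$ and $1/2$ for $s=1$, $s=2$ and $s\ge3$. AccumAdam thus needs polynomially fewer iterations than Adam with any constant hyperparameters, even without noise.
2. We prove an accelerated rate for the stochastic decentralized algorithm on time-varying topologies. Each worker keeps its own momentum and preconditioner, and the topology enters the time constant only additively.
3. We prove that on a fixed topology the algorithm can combine a $\sqrt\kappa$ transient with the statistical error of All-Reduce.

### 1.1 Related Work

**Momentum and acceleration.** Adam [2] uses heavy-ball momentum [3]. The heavy ball can cycle [4], and Goujaud, Taylor and Dieuleveut [5] used cycles on regular polygons to show that no constant tuning attains the optimal $\sqrt\kappa$ rate [6]. Our lower bound for $s=1$ is essentially theirs, adapted to Adam and to zero initial momentum. The bound for $s=2$ develops their idea with a different cycle. Explicit gradient corrections are known to restore acceleration [7, 8]. Adam is also accelerated near a minimizer, in a neighborhood that depends on the function [9]. Our rates are uniform over the function class.

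**Adaptive and decentralized methods.** The guarantees for Adam-type methods in [10, 11, 12], and for decentralized ones in [1, 13, 14, 15], are not accelerated. Accelerated distributed methods [18, 19, 20] are built on an explicit Nesterov scheme. We know of no earlier accelerated rate for a decentralized Adam.

**Stale momentum.** With one client, FedCM [16] and FedAvg-M [17] reduce to the non-adaptive core of AccumAdam. Their analyses treat the stale buffer as a correction for client drift. The proof of Theorem 3.1 gives the three exponents for that recursion as well.

## 2 Important aspects of accumulated momentum

### 2.1 Problem and algorithm

As in [1], all $N$ workers sample from the same distribution, so they share one objective $F$.

**Assumption 1.** $F$ is $\mu$-strongly convex and $L$-smooth, with minimizer $x_*$ and minimum $F_*$. We write $\kappa=L/\mu$ and assume $F(x^0)-F_*\le\Delta$.

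**Algorithm 1 (AccumAdam on worker $i$).** Start from $x_i^0=x^0$ and $\hat m_i=\hat v_i=0$. Divide time into blocks of $s$ steps. At each step $t$, compute a stochastic gradient $g_i^t$ at $x_i^t$ and set, entrywise,

$$m=\beta_1\hat m_i+(1-\beta_1)g_i^t,\qquad v=\beta_2\hat v_i+(1-\beta_2)(g_i^t)^2,\qquad x_i^{t+1}=\sum_jw_{ij}^tx_j^t-\frac{\alpha m}{\sqrt v+\epsilon}.$$

At the end of a block, let $b_i$ be the average of its $s$ gradients and set

$$\hat m_i\leftarrow\beta_1\hat m_i+(1-\beta_1)b_i,\qquad \hat v_i\leftarrow\beta_2\hat v_i+(1-\beta_2)b_i^2 .$$

This is the accumulated algorithm of [1] with two conventions. We omit the bias-correction factors, as in [10, 11]. We also read the $\beta_1$ printed in the update of $\hat v_i$ in [1] as $\beta_2$.

### 2.2 A stale buffer looks ahead

Put $\beta=\beta_1$, $\theta=1-\beta_1$, $\eta=\alpha\theta/\epsilon$ and $p_i=\hat m_i/\theta$. A worker's local step and its buffer refresh are

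$$u=-h(v)(\beta p+g),\qquad p_+=\beta p+b,\qquad\text{where } h(v)=\frac{\eta}{1+\sqrt v/\epsilon}. \tag{1}$$

The heavy ball evaluates its gradient before the momentum displacement, and Nesterov's method evaluates it afterwards. In (1) the displacement is spread over a block, so the gradients are evaluated after the fractions $0,1/s,\dots,(s-1)/s$ of it. The next section shows how much of this partial look-ahead is needed.

## 3 Sharp rates and design insight

With exact gradients all workers coincide, whatever the topology. The case $s=1$ is then both DAdam and All-Reduce Adam.

Fix $\mu,L,\Delta$ and $s$. Hyperparameters $\alpha,\epsilon>0$ and $\beta_1,\beta_2\in[0,1)$ have *time constant* $\mathcal T$ if there is an $M<\infty$ such that, with exact gradients,

$$F(x^t)-F_*\le Me^{-t/\mathcal T}\big(F(x^0)-F_*\big) \tag{2}$$

for all multiples $t$ of $s$ and all $F,x^0$ satisfying Assumption 1, in any dimension. Let $\mathcal T_s$ be the infimum of the attainable time constants.

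**Theorem 3.1.** *There is a universal $\kappa_0$ such that for $\kappa\ge\kappa_0$,*

$$\mathcal T_1=\Theta(\kappa),\qquad \mathcal T_2=\Theta(\kappa^{3/5}),\qquad \mathcal T_s=\Theta(\sqrt{s\kappa})\quad(3\le s\le\kappa/16).$$

*The implied constants are universal. The upper bounds hold with a universal $M$, and the lower bounds already hold in dimension three.*

The proof is in Appendices A.5 and B. Time is counted in gradient steps, so the comparison is at equal computation. No first-order method has a dimension-free time constant of smaller order than $\sqrt\kappa$ [6].

The theorem has two consequences for design. First, $s=3$ is the shortest window that fully accelerates, and longer windows cost a factor $\sqrt s$. Second, the gain is present with a single worker. An experiment meant to isolate the effect of decentralization should therefore give the All-Reduce baseline the same accumulated momentum.

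## 4 Decentralized AccumAdam and convergence

**Assumption 2.** Given the past, the $g_i^t$ are independent across workers, with mean $\nabla F(x_i^t)$ and variance at most $\sigma^2$.

**Assumption 3.** The matrices $W_t=[w_{ij}^t]$ are deterministic, symmetric, non-negative and doubly stochastic, with eigenvalues at least $-1/2$. Every product of $\tau\ge1$ consecutive matrices has norm at most $1/2$ on vectors of mean zero.

Averaging within disjoint groups is an orthogonal projection. Assumption 3 therefore covers the complete, one-peer ring, one-peer exponential and alternating exponential ring topologies of [1].

A global gradient bound, as assumed in [1], is incompatible with strong convexity. We instead fix $\Gamma>0$ and let $\mathcal G$ be the event that all entries of all $g_i^t$ with $t<T$ lie in $[-\Gamma,\Gamma]$. Put $\chi=1+\Gamma/\epsilon$. Below, $c_0,c,C$ are universal positive constants, $T$ is a multiple of $s$, and

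$$\alpha=\frac{\epsilon\theta}{s\mu},\qquad\text{that is,}\qquad \eta=\frac{\theta^2}{s\mu}. \tag{3}$$

**Theorem 4.1 (time-varying topologies).** *Let Assumptions 1–3 and (3) hold, with $s\ge3$ and any $\epsilon>0$. If $\theta\le c_0\min\{\sqrt{s/\kappa},\tau^{-2}\}$ and $1-\beta_2\le c_0\theta/\chi^2$, then*

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\,\frac1N\sum_i\big(F(x_i^T)-F_*\big)\Big]\le C\Delta\exp\Big(-\frac{c\,\theta T}{s\chi}\Big)+\frac{C\chi\theta\sigma^2}{\mu}.$$

The largest admissible $\theta$ gives the time constant $O(\chi(\sqrt{s\kappa}+s\tau^2))$. The preconditioners may differ by a factor $\chi$ across workers, coordinates and time.

**Theorem 4.2 (linear speedup).** *Let Assumptions 1 and 2 and (3) hold, with $s\ge3$. Let $W_t=W$ be symmetric and doubly stochastic, with norm $1-\rho<1$ on vectors of mean zero. If $\theta\le c_0\rho^2/\sqrt{N(\kappa+N)}$ and $\epsilon\ge s\Gamma/\theta$, then for every $\beta_2$ the average model satisfies*

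$$\mathbb E\big[\mathbf 1_{\mathcal G}\,(F(\bar x^T)-F_*)\big]\le C\Delta\exp\Big(-\frac{c\,\theta T}{s}\Big)+\frac{C\theta\sigma^2}{s\mu N}.$$

*In both theorems, $\mathbb P(\mathcal G^c)\le C\chi N(\Delta/\eta+T\sigma^2)/\Gamma^2$.*

Tuning $\theta$ in Theorem 4.2 gives accuracy $\varepsilon_{\rm acc}\le\Delta$ after

$$O\Big(\Big(\frac{s\sqrt{N(\kappa+N)}}{\rho^2}+\frac{\sigma^2}{\mu N\varepsilon_{\rm acc}}\Big)\log\frac{2\Delta}{\varepsilon_{\rm acc}}\Big)$$

steps. Here $\chi\le2$, so the failure probability can be made arbitrarily small by increasing $\Gamma$ and $\epsilon$. The quantity $\sigma^2/N$ is the variance of the global mini-batch gradient. Splitting a fixed global batch over more workers therefore leaves the statistical term unchanged.

## 5 Conclusions

Refreshing Adam's momentum less often changes the order of its convergence rate, from $\kappa$ to $\kappa^{3/5}$ to $\sqrt\kappa$. The change needs no extra gradients or messages, and it preserves the overlap of communication and computation. It gives AccumAdam a provable advantage over All-Reduce Adam under a fixed iteration budget.

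## References

1. Z. Wang, J. Zhang, X. Wu, M. Johansson. From promise to practice: realizing high-performance decentralized training. arXiv:2410.11998, 2024.
2. D. Kingma, J. Ba. Adam: a method for stochastic optimization. ICLR, 2015.
3. B. Polyak. Some methods of speeding up the convergence of iteration methods. USSR Comput. Math. Math. Phys., 1964.
4. L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim., 2016.
5. B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.
6. Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
7. B. Shi, S. Du, M. Jordan, W. Su. Understanding the acceleration phenomenon via high-resolution differential equations. Math. Program., 2022.
8. J. Wei, L. Chen. Accelerated over-relaxation heavy-ball method. Preprint, 2024.
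9. S. Dereich, A. Jentzen, A. Riekert. Sharp higher order convergence rates for the Adam optimizer. Preprint, 2025.
10. S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.
11. M. Zaheer et al. Adaptive methods for nonconvex optimization. NeurIPS, 2018.
12. A. Défossez, L. Bottou, F. Bach, N. Usunier. A simple convergence proof of Adam and Adagrad. arXiv:2003.02395, 2020.
13. P. Nazari, D. Tarzanagh, G. Michailidis. DAdam: a consensus-based distributed adaptive gradient method for online optimization. IEEE Trans. Signal Process., 2022.
14. X. Chen, B. Karimi, W. Zhao, P. Li. On the convergence of decentralized adaptive gradient methods. arXiv:2109.03194, 2021.
15. W. Liu et al. LoDAdaC: a unified local training-based decentralized framework with adaptive gradients and compressed communication. arXiv:2604.09970, 2026.
16. J. Xu, S. Wang, L. Wang, A. Yao. FedCM: federated learning with client-level momentum. Preprint, 2021.
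17. Z. Cheng, X. Huang, P. Wu, K. Yuan. Momentum benefits non-IID federated learning simply and provably. ICLR, 2024.
18. K. Scaman et al. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.
19. H. Yuan, T. Ma. Federated accelerated stochastic gradient descent. NeurIPS, 2020.
20. B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT, 2021.
21. A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program., 2017.

## Appendix A: Convergence analysis

Each proof uses an energy perturbed by a position–momentum cross term, a standard device for damped oscillators. The new ingredient is Lemma 1.

### A.1 Preliminaries

**Notation.**

- Workers' vectors are stacked, with $\langle X,X'\rangle=\frac1N\sum_i\langle x_i,x_i'\rangle$. A bar denotes the mean over workers, and $\perp$ the deviation from it.
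- We treat one block at a time. Its steps are numbered $t=0,\dots,s-1$, and sums run over this range unless stated otherwise. The index $s$ is the start of the next block, and a subscript $+$ marks that block's quantities.
- $X_t$ is the stack of models, $\delta_t=X_t^\perp$, $G_t=(\nabla F(x_i^t))_i$, $\xi_t=g_t-G_t$ and $\mathsf F_t=\frac1N\sum_iF(x_i^t)-F_*$.
- For a positive diagonal $H$, $\langle y,z\rangle_H=\langle y,Hz\rangle$.
- $w=\eta L$ and $R=\frac1L\sum\mathbb E\|G_{t+1}-G_t\|^2$.
- The constant $c_0$ is chosen last. Constants called $C$ within a proof do not depend on it.

**Useful inequalities.** We use the standard facts [6]

$$F(y)\le F(x)+\langle\nabla F(y),y-x\rangle-\tfrac1{2L}\|\nabla F(y)-\nabla F(x)\|^2, \tag{4}$$

$$\tfrac1{2L}\|\nabla F(x)\|^2\le F(x)-F_*,\qquad \tfrac\mu2\|x-x_*\|^2\le F(x)-F_*,\qquad F(y)-F_*\le2(F(x)-F_*)+L\|y-x\|^2. \tag{5}$$

**Algorithm update under analysis.** Each proof fixes a reference preconditioner $H$, known at the start of the block, and writes

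$$X_{t+1}=W_tX_t+u_t,\qquad u_t=-H(\beta p+g_t)+\zeta_t .$$

We analyze an auxiliary process. It follows Algorithm 1 until the first step at which a gradient entry leaves $[-\Gamma,\Gamma]$. From that step on, it freezes $H$ and sets $\zeta_t=0$. The event $\mathcal G$ is the same for both processes, and they agree on it. Before freezing, $v\le\Gamma^2$ entrywise.

### A.2 Technical lemmas

**Lemma 1 (energy balance of one block).** *Take any inner product and any vectors $p,g_0,\dots,g_s$. Let $b=\frac1s\sum g_t$ and $K(p,g)=\frac s2\|p\|^2+\langle g,p\rangle$. Then*

$$-\sum\langle g_{t+1},\beta p+g_t\rangle+K(\beta p+b,g_s)-K(p,g_0)\le-\frac{\theta s}4\|p\|^2+\frac\theta s\|g_0\|^2-\Pi_s+\frac12\sum\|g_{t+1}-g_t\|^2,$$

*where $\Pi_s=\frac12\|g_0\|^2+\sum_{t=1}^{s-1}\|g_t\|^2-\frac{s+1}2\|b\|^2$. If $s\ge3$ and $\theta\le1/60$, then*

$$\Pi_s-\tfrac\theta s\|g_0\|^2\ge\tfrac1{20}\sum\|g_t\|^2 .$$

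*For $s=2$, $\Pi_2=\frac18\langle g_0-g_1,g_0-5g_1\rangle$.*

*Proof.* Since $\sum g_{t+1}=sb+g_s-g_0$, the left side equals

$$-\tfrac s2(1-\beta^2)\|p\|^2-\theta\langle g_0,p\rangle+\tfrac s2\|b\|^2+\langle g_s,b\rangle-\sum\langle g_{t+1},g_t\rangle .$$

The first claim follows from $1-\beta^2\ge\theta$ and

$$-\langle g_0,p\rangle\le\tfrac s4\|p\|^2+\tfrac1s\|g_0\|^2,\qquad 2\langle g_s,b\rangle\le\|g_s\|^2+\|b\|^2,$$

$$2\langle g_{t+1},g_t\rangle=\|g_{t+1}\|^2+\|g_t\|^2-\|g_{t+1}-g_t\|^2 .$$

Let $S'=\frac12\|g_0\|^2+\sum_{t=1}^{s-1}\|g_t\|^2$. Cauchy–Schwarz gives $s^2\|b\|^2\le(s+1)S'$. Hence, for $s\ge3$,

$$\Pi_s\ge\Big(1-\frac{(s+1)^2}{2s^2}\Big)S'\ge\frac{S'}9\ge\frac1{18}\sum\|g_t\|^2,$$

while $\theta/s\le1/180$. The formula for $\Pi_2$ follows by expansion. ∎

**Lemma 2 (gossip preserves descent).** *Under Assumption 3,*

$$\mathsf F_{t+1}\le\mathsf F_t+\langle G_{t+1},u_t\rangle-\tfrac1{8L}\|G_{t+1}-G_t\|^2 .$$

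*Proof.* Apply (4) with $y=x_i^{t+1}$ and $x=x_j^t$, multiply by $w^t_{ij}/N$, and sum over $i,j$. The inner products add up to $\langle G_{t+1},u_t\rangle$. The squared differences add up to

$$\|G_{t+1}-W_tG_t\|^2+\|G_t\|^2-\|W_tG_t\|^2\ge\|G_{t+1}-W_tG_t\|^2+\tfrac13\|(I-W_t)G_t\|^2\ge\tfrac14\|G_{t+1}-G_t\|^2,$$

because $1-\lambda^2\ge(1-\lambda)^2/3$ on $[-1/2,1]$. ∎

**Lemma 3 (the cross term).** *The quantity $Y=\mathbb E\langle\bar p,\bar x_0-x_*\rangle$ satisfies*

$$Y_+\ge\beta Y+\frac1s\sum\mathbb E\big[\mathsf F_t-\langle G_t,\delta_t\rangle-\langle\bar G_t,\bar x_t-\bar x_0\rangle\big]+\mathbb E\langle\bar p_+,\bar x_s-\bar x_0\rangle .$$

*Proof.* By unbiasedness,

$$Y_+=\beta Y+\frac1s\sum\mathbb E\langle\bar G_t,\bar x_0-x_*\rangle+\mathbb E\langle\bar p_+,\bar x_s-\bar x_0\rangle .$$

By convexity, $\langle\bar G_t,\bar x_t-x_*\rangle=\langle G_t,X_t-x_*\rangle-\langle G_t,\delta_t\rangle\ge\mathsf F_t-\langle G_t,\delta_t\rangle$. ∎

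### A.3 Proof of Theorem 4.1

Here $w=\theta^2\kappa/s\le c_0^2$.

**Step 1: the preconditioner.** Take $H=h(\beta_2\hat v)$, so that $\eta/\chi\le H\le\eta$. The function $h$ is decreasing, with $h(v+y)\ge(1-\sqrt y/\epsilon)h(v)$ and $h(\beta_2v)\le h(v)/\sqrt{\beta_2}$. The condition on $\beta_2$ therefore gives, entrywise,

$$|u_t|\le H|\beta p+g_t|,\quad |\zeta_t|\le\sqrt{c_0\theta}\,H|\beta p+g_t|,\quad (1-\sqrt{c_0\theta})H\le H_+\le(1+c_0\theta)H. \tag{6}$$

Define

$$f=\mathbb E\mathsf F_0,\quad P=s\,\mathbb E\|p\|_H^2,\quad S=\sum\mathbb E\|g_t\|_H^2,\quad D=\sum\mathbb E\|g_{t+1}-g_t\|_H^2 .$$

Then $D\le2wR+4s\eta\sigma^2$, and

$$s\,\mathbb E\|p_+\|_H^2\le2(P+S),\qquad\sum\mathbb E\|u_t\|^2\le2\eta(P+S),\qquad\sum\mathbb E\|G_t\|^2\le\chi S/\eta. \tag{7}$$

**Step 2: the energy.** Let $\mathcal E=f+P/2+\mathbb E\langle g_0,p\rangle_H$. The last term equals $\mathbb E\langle G_0,p\rangle_H$, which is at most $P/4+2wf/s$ in absolute value. Thus $(f+P)/5\le\mathcal E\le2(f+P)$.

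The step $u_t$ is determined before $g_{t+1}$ is drawn. Hence $\mathbb E\langle G_{t+1},u_t\rangle=\mathbb E\langle g_{t+1},u_t\rangle$, even though the preconditioner depends on $g_t$. Sum Lemma 2 over the block and apply Lemma 1 to the stochastic gradients in $\langle\cdot,\cdot\rangle_H$. Three terms remain:

$$\sum\mathbb E\langle g_{t+1},\zeta_t\rangle,\qquad\tfrac s2\mathbb E\langle p_+,(H_+-H)p_+\rangle,\qquad\mathbb E\langle g_s,(H_+-H)p_+\rangle .$$

By (6) and (7), the second is at most $c_0\theta(P+S)$. The other two are at most $C\sqrt{c_0\theta(S+D)(P+S)}$. Therefore

$$\mathcal E_+-\mathcal E\le-\frac R8-\frac{\theta P}4-\frac S{20}+\frac D2+C\sqrt{c_0}\,(\theta P+S+D)\le-\frac{\theta P}5-\frac S{25}+4s\eta\sigma^2. \tag{8}$$

**Step 3: disagreement.** On stacks of mean zero, define $\|\delta\|_{(t)}^2=\sum_{j\ge0}\|W_{t+j-1}\cdots W_t\delta\|^2$, where the term $j=0$ is $\|\delta\|^2$. Then $\|\delta\|_{(t)}^2\le2\tau\|\delta\|^2$ and $\|W_t\delta\|^2_{(t+1)}=\|\delta\|_{(t)}^2-\|\delta\|^2$. Since $\delta_{t+1}=W_t\delta_t+u_t^\perp$,

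$$\|\delta_{t+1}\|_{(t+1)}^2-\|\delta_t\|_{(t)}^2\le-\|\delta_t\|^2+4\tau\|\delta_t\|\|u_t\|+2\tau\|u_t\|^2\le-\tfrac12\|\delta_t\|^2+10\tau^2\|u_t\|^2 .$$

With $\Psi=\mathbb E\|\delta_0\|_{(0)}^2/(\eta\tau^2)$ and $U=\sum\mathbb E\|\delta_t\|^2/(\eta\tau^2)$, we obtain

$$\Psi_+-\Psi\le-U/2+20(P+S),\qquad\Psi\le2\tau U. \tag{9}$$

**Step 4: the cross term.** Convexity along consecutive steps gives $\mathsf F_t\ge\mathsf F_0-\sum_{r<t}\|G_r\|(\|u_r\|+2\|\delta_r\|)$. By (7), $\mathbb E\|\bar x_t-\bar x_0\|^2\le2s\eta(P+S)$. By (3) and (5),

$$\theta|Y|\le\sqrt{2\chi Pf}\le f/2+\chi P .$$

Lemma 3, (7) and Cauchy–Schwarz now give

$$Y_+-Y\ge f/2-C\chi(P+S)-3\tau\sqrt{\chi SU}. \tag{10}$$

**Step 5: conclusion.** Let $V=\mathcal E-(a\theta/\chi)Y+a\theta\Psi$, where $a$ is a small universal constant. Then $f/10\le V\le C(f+P)+a\theta\Psi$.

Combine (8)–(10), using $3\tau\sqrt{SU}\le U/4+9\tau^2S$ and $\theta\tau^2\le c_0$:

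$$V_+-V\le-\frac{\theta P}{10}-\frac S{50}-\frac{a\theta f}{2\chi}-\frac{a\theta U}4+4s\eta\sigma^2\le-\frac{c\theta}\chi V+\frac{4\theta^2\sigma^2}\mu .$$

The last step uses $\theta\Psi\le U$. Initially $V=F(x^0)-F_*$, so iteration proves the error bound.

Finally, summing (8) over blocks gives $\sum_{t<T}\mathbb E\|g_t\|^2\le C\chi(\Delta/\eta+T\sigma^2)$. On $\mathcal G^c$ the sum $\sum_{t<T}\|g_t\|^2$ exceeds $\Gamma^2/N$, so Markov's inequality bounds $\mathbb P(\mathcal G^c)$. ∎

### A.4 Proof of Theorem 4.2

Take $H=\eta I$. The hypotheses give

$$sw\le c_0\rho^4/N,\qquad\theta\le c_0\rho^2/N,\qquad\|\zeta_t\|\le(\theta/s)\,\eta\|\beta p+g_t\|. \tag{11}$$

Differences between the local momenta hold the workers at an offset that is constant within a block. We separate this offset from the remaining disagreement.

On stacks of mean zero, let $A=(I-W)^{-1}$, so that $\frac12I\preceq A\preceq\frac1\rho I$. Put

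$$q=p^\perp,\qquad d=-\eta\beta Aq,\qquad e_t=\delta_t-d\quad(t<s),\qquad e_s=\delta_s-d_+ .$$

Since $d=Wd-\eta\beta q$,

$$e_{t+1}=We_t-\eta g_t^\perp+\zeta_t^\perp-\mathbf 1_{\{t=s-1\}}(d_+-d),\qquad d_+-d=-\eta\beta A(b^\perp-\theta q). \tag{12}$$

In this proof we use

$$f=\mathbb E\tfrac1N\textstyle\sum_iF(\bar x_0+d_i)-F_*,\qquad P=s\eta\,\mathbb E\|\bar p\|^2,\qquad S=\eta\sum\mathbb E\|\bar G_t\|^2,$$

$$J=\tfrac1s\textstyle\sum\mathbb E\langle G_t,\delta_t\rangle,\qquad Q=\eta\,\mathbb E\langle q,Aq\rangle,\qquad U=L\sum\mathbb E\|e_t\|^2,\qquad\Psi=\frac L\rho\mathbb E\|e_0\|^2,$$

$$Z=\tfrac1\eta\textstyle\sum\mathbb E\|\zeta_t\|^2,\qquad n=\frac{\eta\sigma^2}N,\qquad\mathcal D=\frac\rho N(J+\theta Q),\qquad B=c_0\mathcal D+Z+n .$$

Jensen's inequality gives $f\ge\mathbb EF(\bar x_0)-F_*$. Cocoercivity between each $x_i^t$ and $\bar x_t$ gives $\|G_t^\perp\|^2\le L\langle G_t,\delta_t\rangle$. Hence

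$$\eta\sum\mathbb E\|G_t^\perp\|^2\le swJ,\qquad\eta\,\mathbb E\|b^\perp\|^2\le2wJ+2\eta\sigma^2/s. \tag{13}$$

**Step 1: the remainder $e_t$.** Apply $\|We+y\|^2\le(1-\rho)\|e\|^2+\|y\|^2/\rho$ to (12) and sum over the block. By (13) and (11),

$$\Psi_+-\Psi\le-U+\frac{Cw}{\rho^2}\big(swJ+s\eta\sigma^2+Z\big)+\frac{Cw}{\rho^4}\Big(wJ+\frac{\eta\sigma^2}s+\rho\theta^2Q\Big)\le-U+CB. \tag{14}$$

**Step 2: momentum disagreement.** We have $Q_+=\beta^2Q-2\mathbb E\langle d,b^\perp\rangle+\eta\mathbb E\langle b^\perp,Ab^\perp\rangle$. Moreover,

$$\mathbb E\langle d,b^\perp\rangle=\frac1s\sum\mathbb E\langle\delta_t-e_t,G_t^\perp\rangle\ge\frac J2-\frac U{2s}.$$

With (13), this gives

$$\tfrac\rho N(Q_+-Q)\le-\mathcal D/2+U+n. \tag{15}$$

**Step 3: energy of the mean.** Let $\Phi_t=\mathsf F_t-\langle G_t,e_t\rangle$. Convexity and smoothness give $f-\Psi/2\le\mathbb E\Phi_0\le f$.

Apply (4) on each worker, and write $X_t$ as the sum of its mean, its offset and $e_t$. The terms involving $e$ combine into $-\langle G_{t+1}-G_t,e_t\rangle$, which is at most $\frac1{4L}\|G_{t+1}-G_t\|^2+L\|e_t\|^2$. Therefore

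$$\mathbb E(\Phi_s-\Phi_0)\le\sum\mathbb E\langle\bar G_{t+1},\bar x_{t+1}-\bar x_t\rangle+\mathbb E\langle G_s,d_+-d\rangle-R/4+U .$$

Set $\mathcal E=\mathbb E\Phi_0+P/2+\eta\mathbb E\langle\bar G_0,\bar p\rangle$. The means satisfy

$$\bar x_{t+1}-\bar x_t=-\eta(\beta\bar p+\bar G_t)-\eta\bar\xi_t+\bar\zeta_t,\qquad\bar p_+=\beta\bar p+\tfrac1s\textstyle\sum\bar G_t+\hat\xi,$$

where $\hat\xi=\frac1s\sum\bar\xi_t$ and $s\eta\mathbb E\|\hat\xi\|^2\le n$. Lemma 1, applied to the $\bar G_t$, contributes $-\theta P/4-S/20+wR/2$. We bound the remaining terms, using that each noise term is orthogonal to the past.

- The noise and the perturbation in the steps contribute
$$-\eta\sum\mathbb E\langle\bar G_{t+1}-\bar G_t,\bar\xi_t\rangle+\sum\mathbb E\langle\bar G_{t+1},\bar\zeta_t\rangle\le\sqrt{swRn}+(\sqrt S+\sqrt{wR})\sqrt Z .$$
- The noise in the buffer contributes
$$\eta\,\mathbb E\Big[\Big\langle\sum\bar G_t,\hat\xi\Big\rangle+\frac s2\|\hat\xi\|^2+\langle\bar G_s-\bar G_0,\hat\xi\rangle\Big]\le\sqrt{Sn}+\frac n2+\sqrt{wRn}.$$
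- Write $d_+-d=d'+d''$ with $d''=-\frac{\eta\beta}sA\sum\xi_t^\perp$. Then
$$\mathbb E\langle G_s,d''\rangle=\mathbb E\langle G_s-G_0,d''\rangle\le\sqrt{Rw\eta\sigma^2/\rho^2}\le\sqrt{Rn}.$$
- For $d'$, we have $(\mathbb E\|G_s^\perp\|^2/L)^{1/2}\le\sqrt J+\sqrt{sR}$ and, by (11),
$$(L\,\mathbb E\|d'\|^2)^{1/2}\le\frac w\rho\sqrt J+\theta\sqrt{\frac{wQ}\rho}\le\frac{c_0\rho}N\sqrt{\frac{2(J+\theta Q)}s}.$$
Thus $\mathbb E\langle G_s,d'\rangle\le2B+\sqrt{2RB}$.

These terms total at most $C(\sqrt{SB}+\sqrt{RB}+B)$. Young's inequality gives

$$\mathcal E_+-\mathcal E\le-\theta P/4-S/25+U+CB. \tag{16}$$

**Step 4: the cross term.** The recursions for the means give

$$\mathbb E\|\bar x_t-\bar x_0\|^2\le Cs\eta(P+S+B),\qquad s\eta\,\mathbb E\|\bar p_+\|^2\le C(P+S+B).$$

By (5), $f\le2\mathbb E\mathsf F_t+L\mathbb E\|\bar x_t-\bar x_0\|^2+L\mathbb E\|e_t\|^2$ for $t<s$. Also $\theta|Y|\le\sqrt{2Pf}\le f/4+2P$. Since $sw\le1$, Lemma 3 yields

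$$Y_+-Y\ge f/4-J-U-C(P+S+B). \tag{17}$$

**Step 5: conclusion.** Let $V=\mathcal E+4\Psi+\frac\rho NQ-a\theta Y$, where $a$ is a small universal constant. By (5), $\eta\mathbb E\|\bar G_0\|^2\le2w(2f+\Psi)$. Hence $V$ is within universal factors of $f+P+\Psi+\rho Q/N$.

Since $\theta J\le B$, inequalities (14)–(17) give

$$V_+-V\le-\theta P/8-S/50-U-\mathcal D/2-a\theta f/4+CB .$$

By (11),

$$Z\le C(\theta/s)^2\big(P+S+sQ+swJ+s\eta\sigma^2\big)\le Cc_0(\theta P+S+\mathcal D)+Cn .$$

For small $c_0$, and using $\theta\Psi\le U$, we conclude that

$$V_+-V\le-c\theta V-c(S+\mathcal D)+Cn .$$

Initially $V\le\Delta$, and $n/\theta=\theta\sigma^2/(s\mu N)$. Iteration proves the error bound.

Summing the same inequality and using $swJ\le\mathcal D$ gives $\sum_{t<T}\mathbb E\|g_t\|^2\le C(\Delta/\eta+T\sigma^2)$. Markov's inequality bounds $\mathbb P(\mathcal G^c)$ as before. ∎

### A.5 Proof of the upper bounds in Theorem 3.1

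We may take $N=1$ and $\sigma=0$.

**The case $s\ge3$.** Use Theorem 4.1 with $\tau=1$, $\theta=c_0\sqrt{s/\kappa}$ and $\epsilon=\Gamma$. Take $\Gamma^2$ to be a large multiple of $\Delta/\eta$. Then $\mathbb P(\mathcal G^c)<1$ for every $T$. The run is deterministic, so $\mathcal G$ holds. Since $V$ starts at $F(x^0)-F_*$, we obtain (2) with $\mathcal T=O(\sqrt{s\kappa})$.

**The case $s=1$.** Take $\beta_1=0$, $\eta=1/L$ and $\epsilon=\sqrt{2L\Delta}$. By induction the objective decreases and $\frac1{2L}\le h(v)\le\frac1L$. Each step lowers $F$ by at least $\|\nabla F\|^2/(4L)\ge(F-F_*)/(2\kappa)$.

**The case $s=2$.** Use (3) with $\theta=c_0\kappa^{-3/5}$. Then $w=c_0^2\kappa^{-1/5}/2$, so $w^3\le c_0\theta$. For large $\kappa$ we also have $\theta\le w$.

Take $\Gamma^2=\Delta/(w\eta)$, $\epsilon=\Gamma/\theta$ and $H=\eta I$, so that $\|\zeta_t\|\le\theta\eta\|\beta p+g_t\|$. Define $f,P,S,\mathcal E$ as in Appendix A.3. In the inner product $\langle\cdot,\cdot\rangle_H$ we have $|\Pi_2|\le\sqrt{wRS}$. Moreover,

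$$\sum\langle g_{t+1},\zeta_t\rangle\le\theta(\sqrt S+\sqrt{wR})(\sqrt P+\sqrt S).$$

Inequality (4) and Lemma 1 therefore give, for a universal $C_1\ge1$,

$$\mathcal E_+-\mathcal E\le-R/4-\theta P/8+C_1wS .$$

To remove the last term, let $Y'=\eta\langle p,g_0\rangle$. We have $\eta\|b\|^2\ge S/2-wR/4$ and $\eta\|g_2-b\|^2\le5wR/4$, so $\eta\langle b,g_2\rangle\ge S/4-wR$. Hence

$$Y'_+-Y'=\eta\langle b,g_2\rangle+\eta\beta\langle p,g_2-g_0\rangle-\theta\eta\langle p,g_0\rangle\ge S/8-wR-\sqrt{wPR}-\theta^2P .$$

For $\mathcal E'=\mathcal E-16C_1wY'$, it follows that

$$\mathcal E'_+-\mathcal E'\le-\theta P/8-wS+C(w^3+w\theta^2)P\le-\theta P/16-wS .$$

The function $\mathcal E'$ is within universal factors of $f+P$, and it starts at $F(x^0)-F_*$. Summing over blocks shows that every gradient has norm at most $\Gamma$. The auxiliary process is therefore never frozen.

The derivation of (10) did not use $s\ge3$. With $H=\eta I$ it gives $Y_+-Y\ge f/2-C(P+S)$. Since $\theta\le w$, the function $V=\mathcal E'-a\theta Y$ satisfies $V_+\le(1-c\theta)V$ for a small universal $a$. Thus $\mathcal T_2=O(\kappa^{3/5})$. ∎

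## Appendix B: Proof of the lower bounds in Theorem 3.1

### B.1 Algorithm update under analysis

Suppose that some hyperparameters satisfy (2). Replace $F$ by $r^2F(\cdot/r)$ and $x^0$ by $rx^0$. This preserves $\mu$ and $L$, and the initial gap is at most $\Delta$ for small $r$.

As $r\to0$, each iterate divided by $r$ converges to the corresponding iterate of (1) with $h\equiv\eta$. That recursion therefore satisfies (2) from every starting point.

Replacing $F$ by $\eta F$, we may assume $\eta=1$, $L=w$ and $\mu=w/\kappa$. The recursion is then

$$x_{t+1}=x_t-\beta p-\nabla F(x_t),\qquad p_+=(x_0-x_s)/s, \tag{18}$$

started from $p=0$. Put $\nu=1-e^{-s/(2\mathcal T)}$.

### B.2 Technical lemmas

**Lemma 4 (constraints from quadratics).** *For $\kappa\ge4$,*

$$w<4,\qquad\nu^2\le sw/\kappa,\qquad\nu\theta\le2sw/\kappa .$$

*Proof.* For $F(x)=\lambda x^2/2$, the block endpoints satisfy

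$$y_{k+1}=ay_k+d(y_k-y_{k-1}),\qquad y_{-1}=y_0,\qquad a=(1-\lambda)^s,\quad d=\frac{\beta(1-a)}{s\lambda}. \tag{19}$$

Let $z_1,z_2$ be the roots of $z^2-(a+d)z+d$, so that $(1-z_1)(1-z_2)=1-a$. Neither root equals $1$, since $y_k$ would then be constant. The identity $y_k-z_1y_{k-1}=z_2^k(1-z_1)y_0$, its symmetric version and (2) give $|z_1|,|z_2|\le1-\nu$.

Take $\lambda=w$. Then $|a|=|z_1+z_2-z_1z_2|<3$, so $w<4$.

Take $\lambda=\mu<1$. Then $0\le d\le\beta$, and

$$\nu^2\le(1-|z_1|)(1-|z_2|)\le1-a\le s\mu,\qquad\theta\le1-d\le(1-|z_1|)+(1-|z_2|).$$

Multiplying the second inequality by $\nu$ gives $\nu\theta\le2s\mu$. ∎

**Lemma 5 (weak damping permits cycles).** *There is a universal $c_1>0$ with the following property. Let $s\in\{1,2\}$, $0<w\le4$ and $0<\theta,\mu\le c_1w^{2s-1}$. Then (18) has a periodic orbit with non-constant block endpoints for some $\mu$-strongly convex, $(w/8)$-smooth function $F_0$ on $\mathbb R^2$.*

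*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Let $\varphi=\pi/\ell$ for a large integer $\ell$, and let $\omega=e^{\mathrm i\varphi}$. We specify points, gradients and values $(x_t,g_t,f_t)$, indexed modulo $2\ell$, that obey (18) and

$$(x_{t+s},g_{t+s},f_{t+s})=(\omega^sx_t,\omega^sg_t,f_t).$$

We claim that for $\theta\le c\varphi^{s+1}$,

$$D_{ij}:=f_j-f_i-\langle g_i,x_j-x_i\rangle\ge c\varphi^{s+1}|x_i-x_j|^2,\qquad|g_i-g_j|\le C\varphi^2|x_i-x_j|. \tag{20}$$

In both constructions, the points and values do not depend on $\theta$, and the points are at least $c\varphi$ apart. Each $g_t$ is within $\theta\varphi$ of its value at $\theta=0$. It thus suffices to check (20) at $\theta=0$.

*Construction for $s=1$, following [5].* Take

$$x_t=\omega^t,\qquad f_t=0,\qquad g_t=\big(2(1-\cos\varphi)+\theta(\bar\omega-1)\big)x_t .$$

These satisfy (18). At $\theta=0$ we have $D_{ij}=(1-\cos\varphi)|x_i-x_j|^2$, and (20) follows.

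*Construction for $s=2$.* Under the rotation symmetry, (18) is equivalent to

$$x_1=\tfrac12(x_0+x_2)+\tfrac12(g_1-g_0),\qquad g_0+g_1=\big(4\sin^2\varphi+\theta(\bar\omega^2-1)\big)x_0 .$$

Let $\gamma=2\sin^2\varphi/\cos\varphi$ and $e_\theta=\theta(\bar\omega^2-1)\bar\omega/2$. A solution is

$$x_0=\bar\omega,\quad x_1=\cos\varphi+\tfrac\gamma2(1-\bar\omega^2)-\gamma\varphi,\quad g_0=\gamma(\bar\omega^2+\varphi)+e_\theta,\quad g_1=\gamma(1-\varphi)+e_\theta .$$

The even points are the vertices of a regular polygon. Since $x_1=\cos\varphi+O(\varphi^3)$, the odd points lie close to the midpoints of its edges. Put

$$k=\operatorname{Re}x_1-\cos\varphi=O(\varphi^3),\qquad f_0=0,\qquad f_1=\gamma k-\gamma\varphi^3 .$$

By symmetry, we need only consider $i\in\{1,2\}$. At $\theta=0$ we have $x_2=\omega$ and $g_2=\gamma(1+\varphi\omega^2)$. For $j\in\{0,1,2\}$, direct calculation gives

$$D_{10}=D_{12}=\gamma\varphi^3-\gamma\varphi k,\qquad D_{20}=2\gamma\varphi\sin\varphi\sin2\varphi,$$

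$$D_{21}=f_1-\gamma(1+\varphi\cos2\varphi)k+\gamma\varphi\sin2\varphi\,(\sin\varphi-\operatorname{Im}x_1)=\gamma\varphi^3+O(\gamma\varphi^4).$$

Each is at least $c\varphi^5$, and the corresponding distances are $O(\varphi)$.

Every other index has the form $j=1+m$ with $2\le|m|\le\ell$. Here $x_j=\omega^m$ for odd $m$, and $x_j=\omega^mx_1$ for even $m$. Hence

$$\operatorname{Re}(x_i-x_j)\ge cm^2\varphi^2,\qquad|x_i-x_j|\le C|m|\varphi .$$

Also $\operatorname{Re}g_i\ge\gamma/2$, $\operatorname{Im}g_i=O(\varphi^4)$ and $f_1=O(\varphi^5)$. Therefore

$$D_{ij}\ge cm^2\varphi^4-C|m|\varphi^5\ge c'\varphi^2|x_i-x_j|^2 .$$

This proves the first part of (20). The second part follows from $g_t=\gamma x_t+O(\varphi^3)$.

*Interpolation.* By [21], finitely many triples are interpolated by a convex $\Lambda$-smooth function if and only if $D_{ij}\ge|g_i-g_j|^2/(2\Lambda)$ for all $i,j$.

Subtract the values and gradients of $\mu|x|^2/2$ from our data. If $\mu\le c\varphi^{s+1}$, then (20) verifies the interpolation condition with $\Lambda=C\varphi^{3-s}$. Adding the quadratic back gives a $\mu$-strongly convex, $C'\varphi^{3-s}$-smooth interpolant.

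Finally, choose $\ell$ so that $c_2w^{s/2}/2\le\varphi\le c_2w^{s/2}$, for a small universal $c_2$. Then $C'\varphi^{3-s}\le w/8$, and $\varphi^{s+1}$ is of order $w^{2s-1}$. The conditions on $\theta$ and $\mu$ hold once $c_1$ is small. ∎

**Lemma 6 (a cycle can be reached from rest).** *The hypotheses of Lemma 5 are incompatible with $\nu>4/\kappa$.*

*Proof.* Suppose that both hold. We add one coordinate that supplies a single push at the first step.

Consider (18) on $\mu z^2/2$, started from $z=1$ and $p=0$. In the notation of (19),

$$1-a\le8/\kappa<2\nu\le2(1-d).$$

Put $v_k=y_k-y_{k-1}$ and $E_k=(1-a)y_k^2+dv_k^2$. Substituting $(1-a)y_k=dv_k-v_{k+1}$ gives

$$E_{k+1}\le E_k-\big(2(1-d)-(1-a)\big)v_{k+1}^2 .$$

Since $v_1\ne0$, we get $\sup_{k\ge1}|y_k|<1$. For $s=2$, the intermediate iterate is the convex combination $((1-\mu)y_k+y_{k+1})/(2-\mu)$. So there is an $r<1$ such that the supremum of all iterates after time zero is less than $r$. The energy inequality also shows that this linear recursion has a bounded response to a single push.

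Let $x_0,x_1,\dots$ be the orbit from Lemma 5. For $s=1$, put $x'=x_1$. For $s=2$, let $x'$ solve $x'-\nabla F_0(x')=x_2$. A solution exists because $\nabla F_0$ is a contraction. Put $u=x_0-\nabla F_0(x_0)-x'$, and define on $\mathbb R^3$

$$F(x,z)=F_0(x)+\tfrac\mu2z^2+\psi\big(\langle u,x\rangle+z-rz_0\big),\qquad\psi'(y)=\min\Big\{1,\frac{w\max\{y,0\}}{2(1+|u|^2)}\Big\}.$$

This function is $\mu$-strongly convex and $w$-smooth.

Start from $(x_0,z_0)$ with zero momentum and $z_0$ large. At the first step $\psi'=1$, so the first component moves to $x'$. At every later step the argument of $\psi$ is negative. Indeed, by induction the first component is bounded, and $z_t$ is $z_0$ times the iterate above plus a term bounded independently of $t$ and $z_0$.

After one block, the first component has position $x_s$ and momentum $(x_0-x_s)/s$. It then follows the periodic orbit forever, which contradicts (2). ∎

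### B.3 Main proof

For $3\le s\le\kappa/16$, Lemma 4 gives $\nu\le2\sqrt{s/\kappa}\le1/2$.

Let $K$ be a large universal constant. For $s=1$, suppose that $\nu\ge K/\kappa$. Then $\kappa\ge K$, and Lemma 4 gives

$$\theta\le2w/K,\qquad\mu\le w/K .$$

For $s=2$, suppose that $\nu\ge K\kappa^{-3/5}$. Lemma 4 gives $w\ge K^2\kappa^{-1/5}/2$, and hence

$$\theta\le\frac{4w\kappa^{-2/5}}K\le\frac{16w^3}{K^5},\qquad\mu\le w\kappa^{-2/5}\le\frac{4w^3}{K^4}.$$

In either case, the hypotheses of Lemma 5 hold and $\nu>4/\kappa$. This contradicts Lemma 6. Thus $\nu<K/\kappa$ for $s=1$, and $\nu<K\kappa^{-3/5}$ for $s=2$.

For large $\kappa$ we therefore have $\nu\le1/2$ in all three cases. Then $s/(2\mathcal T)=-\log(1-\nu)\le2\nu$, so $\mathcal T\ge s/(4\nu)$. This gives the three lower bounds. ∎

## Appendix C: Discussion and Limitation

The results concern strongly convex objectives and workers that share a data distribution. They establish a mechanism by which AccumAdam beats Adam, but they do not show that it causes the neural-network results of [1]. The nonconvex analysis of AccumAdam is not addressed.

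Theorem 3.1 covers constant hyperparameters without bias correction. It makes no claim about arbitrary learning-rate schedules.

The two stochastic theorems have different strengths. Theorem 4.1 allows substantially different preconditioners and time-varying graphs, but its noise term has no factor $1/N$. Theorem 4.2 has that factor, but it needs a fixed graph and an $\epsilon$ large enough to keep the preconditioner nearly constant. We do not claim that its dependence on $N$ and $\rho$ is optimal. Whether acceleration and linear speedup hold together under the assumptions of Theorem 4.1 remains open.
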